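# A Short Proof, with Two Corrections, for Trigger Mechanisms in Age-of-Information Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms that share a delivery network over-sample to keep their own updates fresh. Hao and Duan proposed a trigger mechanism against this competition, with cooperation profiles for large, medium and small discount factors. We give a short analysis based on one observation: the no-deviation map is concave when written in mean inter-sample times. Under complete information, this gives existence and uniqueness (apart from the competition equilibrium) in all three regimes and for any number of platforms. When the platform of smallest mean cost has private information, we prove the large-discount result and the approximation ratio $N/(N-1)$, without assuming equal mean costs. Two of the original claims are false as printed: the medium-discount profile can invite deviation, and under incomplete information no constant profile is sustainable for sufficiently small discount factors. We repair the first by turning fixed rates into lower bounds. We repair the second by using rate caps, provided that individual rates are observable.

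**Index Terms.** Age of information, repeated games, trigger mechanism, concave fixed-point maps.

## I. Introduction

News and navigation platforms pay for samples in order to keep their content fresh. Freshness is measured by the age of information (AoI), the time since the newest delivered update was generated [2]. When several platforms share one preemptive queue, faster sampling by one of them raises the AoI of all the others [3].

Hao and Duan [1] showed that this competition has an infinite price of anarchy. Their main result is a mechanism that recommends a sampling profile for each discount factor $\delta$ and enforces it by reversion to equilibrium, in the manner of Friedman [4]. It consists of their Propositions III.2–III.4 (complete information) and IV.4–IV.7 (incomplete information). We cite these as HD III.2 and so on, following the arXiv version. Later studies treat repeated AoI games in other spectrum-sharing models [5], [6]. We know of no other proof of the results of [1].

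The proof in [1] examines first and second derivatives for two platforms and then inducts on the number of platforms, separately for each system of equations. For the cooperation profiles it relies on convexity of the no-deviation map in the sampling rates. That convexity fails for small $\delta$, because the map tends to a strictly concave best response as $\delta\to0$.

The model, the mechanism and the equations below are due to [1]. Our general tools are classical: share functions in aggregative games [7], monotone iteration [8], [9], and the uniqueness argument for increasing concave maps [10], [11]. Pooling of private cost types and its limits for impatient players appear in [12], and caps in [13]. Our contributions are as follows.

- *One lemma for all regimes:* In Section II we show that the no-deviation map is concave in the reciprocal rates. This replaces the derivative calculations and the inductions.

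- *Complete information:* In Section III we prove HD III.2 and III.4, including the ordering of thresholds that [1] states without proof. As in [1, App. E], uniqueness excludes the competition equilibrium, which always solves the small-$\delta$ equations. We also prove the existence, uniqueness, bounds and monotonicity in HD III.3. Its no-deviation clause is false, and we correct it.

- *Incomplete information, large $\delta$:* In Section IV-A we prove HD IV.4 and IV.5. The ratio $N/(N-1)$ takes a few lines and needs only that the informed platform has the smallest mean cost.

- *Incomplete information, smaller $\delta$:* HD IV.7 is false for all sufficiently small $\delta$. For the systems of HD IV.6 and IV.7 we therefore prove only conditional statements, which assume that some constant profile is sustainable. We then recover cooperation for every $\delta$ by using caps, assuming that individual rates are observable.

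The side results HD II.1.1, II.5, IV.1 and IV.3 are not needed and are not treated. No result of [1] is used in our proofs.

## II. System Model and Preliminary Results

There are $N\ge2$ platforms and a network of bandwidth $\mu>0$. Platform $i$ samples at rate $x_i>0$ with unit cost $c_i>0$. Its AoI plus sampling cost is

$$\pi_i(x)=\frac{a_i(x)}{x_i}+c_ix_i+\frac1\mu,\qquad a_i(x)=1+\frac1\mu\sum_{j\ne i}x_j. \tag{1}$$

The social cost $\pi$ is the expectation of $\sum_i\pi_i$. Inequalities between vectors, strict or not, hold in every coordinate.

Under *complete information* all costs are known constants. Under *incomplete information*, $c_1$ is drawn independently in each round and seen only by platform 1. It equals $c_H$ with probability $p_H\in(0,1)$ and $c_L<c_H$ otherwise. The possible values of $c_i$ are the *types* of platform $i$. To treat both scenarios together, put

$$\hat c_i=\mathbb E c_i,\qquad s_i=\mathbb E\sqrt{c_i}\le\sqrt{\hat c_i},\qquad \gamma_i=\mathbb E c_i^{-1/2}\ge\hat c_i^{-1/2},$$

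where the inequalities are Jensen's. As in [1], we assume $\hat c_1\le c_2\le\dots\le c_N$.

If platform 1's rate depends on its type, $x_1$ denotes the mean rate, which is all that matters to the others. A profile is *constant* if no rate depends on the type. By (1), type $c$ has best response $\sqrt{a_i/c}$, at cost $2\sqrt{ca_i}+1/\mu$. We write $b_i(x)=\sqrt{a_i(x)/\hat c_i}$.

### A. Competition Equilibrium and Social Optimum

**Proposition II.1.** In each scenario there is a unique equilibrium, a unique social optimum $\lambda^{**}$, and a unique socially best constant profile $\hat\lambda$. The mean equilibrium rates $\lambda^*$ strictly exceed the mean rates of both $\lambda^{**}$ and $\hat\lambda$. Moreover $\hat\lambda<b(\hat\lambda)$, and the price of anarchy is infinite.

Appendix A contains the proof. Under complete information $\hat\lambda=\lambda^{**}$. With $a_i^*=a_i(\lambda^*)$ and $T^*=\mu+\sum_j\lambda_j^*$, the equilibrium satisfies

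$$\lambda_i^*=\gamma_i\sqrt{a_i^*},\qquad \mu a_i^*+\lambda_i^*=T^*. \tag{2}$$

### B. The No-Deviation Map

The game is repeated with discount factor $\delta\in(0,1)$.

**Definition II.2.** The *trigger mechanism* prescribes a constant profile $x$ until the first deviation, and the one-shot equilibrium from then on. The profile is *sustainable* if no type of any platform gains by deviating.

The punishment is credible because it repeats an equilibrium. A deviator does best by playing a best response once and then paying its equilibrium cost. Hence $x$ is sustainable exactly when, for every $i$ and every type $c$ of $i$,

$$(1-\delta)\Big(\frac{a_i}{x_i}+cx_i\Big)+\delta\Big(\frac{a_i}{x_i}+\hat c_ix_i\Big)\le 2(1-\delta)\sqrt{ca_i}+2\delta s_i\sqrt{a_i^*}. \tag{3}$$

With $\xi=x_i/\sqrt{a_i}$, this reads

$$\frac1\xi+d\,\xi\le2n,\qquad d=(1-\delta)c+\delta\hat c_i,\qquad n=(1-\delta)\sqrt c+\delta s_i\sqrt{a_i^*/a_i}. \tag{4}$$

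Inequality (4) has a positive solution if and only if $n^2\ge d$. Its solutions then form the interval with endpoints $1/(n\pm\sqrt{n^2-d})$, and this interval expands as $a_i$ decreases. Wherever $n^2\ge d$ for all types of $i$, define

$$F_i(x)=\max_c\frac{\sqrt{a_i}}{n+\sqrt{n^2-d}}. \tag{5}$$

This is the smaller-root formula of HD III.3, III.4, IV.6 and IV.7, with the numerator rationalized. The function $F_i$ is positive, continuous and strictly increasing in $a_i$. If it is defined at $y$, it is defined on $[0,y]$.

For a platform of known cost, (3) becomes

$$(b_i-x_i)^2\le2\delta x_i(\lambda_i^*-b_i). \tag{6}$$

In this case $F_i$ is defined exactly when $b_i\le\lambda_i^*$. Then $F_i\le b_i$, and every $x_i\in[F_i,b_i]$ satisfies (6). If $b_i<\lambda_i^*$, then $n$ increases with $\delta$ while $d=c_i$, so $F_i$ strictly decreases with $\delta$.

A *cooperation system* is an equation $x=G(x)$ in which each $G_i$ is one of

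$$F_i,\qquad \max\{\hat\lambda_i,F_i\},\qquad \hat\lambda_i .$$

The cooperation profiles of [1] are all defined by systems of this form.

**Lemma II.3.** Consider any cooperation system, in either scenario.

(a) If $G(y)\le y$ for some profile $y$, then the iterates $G^m(0)$ increase to a solution, which lies below every such $y$.

(b) If $G(y)<y$, then there is exactly one solution $x\le y$.

*Proof.* Part (a) holds because $G$ is a continuous nondecreasing map of $[0,y]$ into itself.

For (b), use the mean inter-sample times $\tau_j=1/x_j$. Put $\eta_j=1/y_j$, and define $\Psi_i(\tau)=1/G_i(x)$ for $\tau\ge\eta$. The quantity

$$w=\frac1{a_i}=\Big(1+\sum_{j\ne i}\frac1{\mu\tau_j}\Big)^{-1}$$

is a multiple of a harmonic mean, so it is concave and nondecreasing in $\tau$. Since $n=\alpha+\beta\sqrt w$ with constants $\alpha,\beta>0$, the square $n^2$ is concave and increasing in $w$. So is

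$$\frac{n+\sqrt{n^2-d}}{\sqrt{a_i}}=\sqrt{w\cdot n^2}+\sqrt{w\cdot(n^2-d)},$$

being a sum of geometric means of nonnegative, concave, increasing functions. Each $\Psi_i$ is a minimum of such functions and constants. Thus $\Psi$ is concave and nondecreasing, and $\Psi(\eta)>\eta$.

Let $\sigma,\tau\ge\eta$ be fixed points. Let $\theta$ be the largest number in $[0,1]$ with $\sigma\ge(1-\theta)\eta+\theta\tau$. If $\theta<1$, then

$$\sigma=\Psi(\sigma)\ge(1-\theta)\Psi(\eta)+\theta\tau>(1-\theta)\eta+\theta\tau,$$

so $\theta$ was not the largest. Hence $\sigma\ge\tau$, and by symmetry $\sigma=\tau$. ∎

## III. Trigger Mechanism under Complete Information

We first treat all discount factors together and then read off the three regimes.

**Theorem III.1.** Assume complete information, and let $\delta\in(0,1)$.

(a) Every cooperation system has exactly one solution $x\ne\lambda^*$. It satisfies $x<\lambda^*$ and is nonincreasing in $\delta$. Each $x_i$ decreases strictly as long as it exceeds $\lambda_i^{**}$.

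(b) Let $\tilde\lambda(\delta)$ be this solution for the system

$$x_i=\max\{\lambda_i^{**},F_i(x)\},\qquad i=1,\dots,N. \tag{7}$$

Then $\tilde\lambda(\delta)$ is the least sustainable profile $x\ge\lambda^{**}$, and $\tilde\lambda(\delta)\to\lambda^*$ as $\delta\to0$.

*Proof.* (a) At $y=(1-\varepsilon)\lambda^*$ we have $b_i(y)=\lambda_i^*\sqrt{1-\varepsilon(1-1/a_i^*)}$. The left side of (6) is therefore $O(\varepsilon^2)$, while the right side is at least a positive multiple of $\varepsilon$. Since also $\lambda^{**}<\lambda^*$, we get $G(y)<y$ for all small $\varepsilon>0$. By Lemma II.3, exactly one solution lies below each such $y$.

Every solution satisfies $x\le\lambda^*$, because $F_i\le b_i\le\lambda_i^*$ wherever $F_i$ is defined. If $x_j<\lambda_j^*$ for one $j$, then $b_i(x)<\lambda_i^*$, and hence $x_i<\lambda_i^*$, for all $i\ne j$. So any two solutions other than $\lambda^*$ lie below a common $y$, and they coincide.

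Let primes refer to a discount factor $\delta'>\delta$. Then $G'(x)\le x$, so $x'\le x$ by Lemma II.3(a). Strictness follows from $F_i'(x')\le F_i'(x)<F_i(x)$.

(b) We have $\lambda^{**}<b(\lambda^{**})\le b(\tilde\lambda)$. Thus $\tilde\lambda_i\in[F_i(\tilde\lambda),b_i(\tilde\lambda)]$, and (6) holds. Any sustainable $y\ge\lambda^{**}$ has $G(y)\le y$, so $\tilde\lambda\le y$. As $\delta\to0$, the profile increases to a solution of $x=\max\{\lambda^{**},b(x)\}=b(x)$, which must be $\lambda^*$. ∎

### A. Cooperation Profile for Large $\delta$

By (6), platform $i$ accepts $\lambda^{**}$ exactly when

$$\delta\ge\delta_i^{th}:=\frac{(b_i-\lambda_i^{**})^2}{2\lambda_i^{**}(\lambda_i^*-b_i)},\qquad b_i=b_i(\lambda^{**}).$$

These are the thresholds of [1]. They are positive by Proposition II.1. The next lemma, proved in Appendix B, orders them.

**Lemma III.2.** In either scenario, for any $\delta>0$, put

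$$z_i=b_i(\hat\lambda)+\frac{(b_i(\hat\lambda)-\hat\lambda_i)^2}{2\delta\hat\lambda_i},\qquad Q_i=\mu\hat c_iz_i^2+z_i.$$

Then $Q_1\ge\dots\ge Q_N$, with strict inequality wherever the mean costs differ.

For a platform of known cost, (6) at $\hat\lambda$ says that $z_i\le\lambda_i^*$. By (2), this is equivalent to

$$Q_i\le T^*. \tag{8}$$

**Proposition III.3 (Large $\delta$ Regime).** We have $\delta_1^{th}\ge\dots\ge\delta_N^{th}$, strictly wherever the costs differ. The social optimum is sustainable, so that $\tilde\lambda(\delta)=\lambda^{**}$, if and only if $\delta\ge\delta_1^{th}$.

*Proof.* Each $Q_i$ strictly decreases with $\delta$ and equals $T^*$ at $\delta_i^{th}$. Now apply Lemma III.2. ∎

This regime is empty if $\delta_1^{th}\ge1$.

### B. Cooperation Profile for Medium $\delta$

If $\delta<\delta_i^{th}$, then $\lambda_i^{**}$ violates (6) although it is less than $b_i(\lambda^{**})$. Hence

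$$F_i(x)\ge F_i(\lambda^{**})>\lambda_i^{**}\qquad\text{for }\lambda^{**}\le x\le\lambda^*. \tag{9}$$

**Proposition III.4 (Medium $\delta$ Regime).** Let $\delta_{j+1}^{th}\le\delta<\delta_j^{th}$. The system of HD III.3,

$$x_i=F_i(x)\quad(i\le j),\qquad x_k=\lambda_k^{**}\quad(k>j), \tag{10}$$

has a unique solution. For $i\le j$, it satisfies $\lambda_i^{**}<x_i<\lambda_i^*$, and $x_i$ strictly decreases with $\delta$. The sustainable profile $\tilde\lambda(\delta)$ satisfies the same equations, bounds and monotonicity for $i\le j$. The solution of (10) is sustainable if and only if it equals $\tilde\lambda(\delta)$.

*Proof.* Since $\lambda^*$ does not solve (10), Theorem III.1 gives a unique solution. Replace $F_i$ by $\max\{\lambda_i^{**},F_i\}$ in (10). By (9), the solution of the new system has $x_i=F_i(x)>\lambda_i^{**}$ for $i\le j$, so it is the solution of (10). The same use of (9) applies to (7). The upper bounds and monotonicity come from Theorem III.1. Finally, a sustainable solution of (10) has $F_k(x)\le\lambda_k^{**}$ for $k>j$, so it solves (7). ∎

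*First correction.* HD III.3 asserts that the solution of (10) is always sustainable. To refute this, take $N=2$ and any $c_1<c_2$. Some platform pays strictly less at $\lambda^{**}$ than at $\lambda^*$, so its threshold is below 1. Hence $\delta_2^{th}<\min\{1,\delta_1^{th}\}$. At $\delta=\delta_2^{th}$ we have $F_2(\lambda^{**})=\lambda_2^{**}$. The solution of (10) has $x_1>\lambda_1^{**}$, so $F_2(x)>x_2$, and platform 2 deviates. System (7) removes this defect and agrees with (10) whenever (10) works.

### C. Cooperation Profile for Small $\delta$

**Proposition III.5 (Small $\delta$ Regime).** If $\delta<\delta_N^{th}$, then $\tilde\lambda(\delta)$ is the only solution of $x=F(x)$ other than $\lambda^*$. It is sustainable, satisfies $\lambda^{**}<\tilde\lambda(\delta)<\lambda^*$, strictly decreases with $\delta$, and tends to $\lambda^*$ as $\delta\to0$.

*Proof.* Inequality (9) now holds for every $i$. Apply Theorem III.1. ∎

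If all costs equal $c$, uniqueness makes all coordinates of $\tilde\lambda(\delta)$ equal to some $t\ge\lambda_1^{**}=c^{-1/2}$. The social cost is $N(1/t+ct)+N^2/\mu$. It therefore decreases with $\delta$ until it reaches the optimum, which is Corollary III.4.1 of [1].

## IV. Approximate Trigger Mechanism under Incomplete Information

### A. Approximate Cooperation Profile for Large $\delta$

Condition (3) can be written as $(1-\delta)g_c\le\delta\Gamma$, where

$$g_c=\Big(\sqrt{a_i/x_i}-\sqrt{cx_i}\Big)^2,\qquad \Gamma=2s_i\big(\sqrt{a_i^*}-\sqrt{a_i}\big)-\mathbb Eg_{c_i}. \tag{11}$$

The threshold $\hat\delta_i^{th}$ of [1] is the largest value of $g_c/(g_c+\Gamma)$ at $x=\hat\lambda$, over the types of $i$. We read a fraction with zero denominator as $+\infty$. As before, (8) and Lemma III.2 give $\hat\delta_2^{th}\ge\dots\ge\hat\delta_N^{th}>0$.

**Proposition IV.1 (Large $\delta$ Regime).** If $\hat\delta_1^{th}\le\delta<1$, then $\hat\lambda$ is sustainable.

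*Proof.* Since $\hat\lambda<\lambda^*$, platform 1's denominators $g_c+\Gamma$ have positive mean, so one of them is positive. The corresponding fraction is below 1, which forces $\Gamma>0$. Thus both denominators are positive, and both types satisfy (3).

Averaging (3) over the types and using $s_1\le\sqrt{\hat c_1}$ gives $z_1\le\sqrt{a_1^*/\hat c_1}\le\lambda_1^*$. By (2), $Q_1\le T^*$. Lemma III.2 now yields (8) for every other platform. ∎

**Proposition IV.2 (Approximation Ratio).** If $\hat c_1\le c_2\le\dots\le c_N$, then

$$\frac{\pi(\hat\lambda)}{\pi(\lambda^{**})}<1+\frac{\sqrt{\hat c_1}}{\sum_{j\ge2}\sqrt{c_j}}\le\frac N{N-1}.$$

The supremum of this ratio is $N/(N-1)$, even among instances with equal mean costs.

*Proof.* Fix platforms $j\ge2$ at their rates $\lambda_j^{**}$. Let $A$ be the resulting value of $a_1$, and let $\rho=\frac1\mu\sum_{j\ge2}1/\lambda_j^{**}$. If platform 1 has type $c$ and rate $t$, the total cost is $K+A/t+(c+\rho)t$, where

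$$K=\frac1\mu+\sum_{j\ge2}\Big(\frac A{\lambda_j^{**}}+c_j\lambda_j^{**}\Big)>2\sqrt A\sum_{j\ge2}\sqrt{c_j}.$$

Hence $\pi(\lambda^{**})\ge K+2\sqrt{A\rho}$. Choosing the best constant $t$ gives

$$\pi(\hat\lambda)\le K+2\sqrt{A(\hat c_1+\rho)}\le\pi(\lambda^{**})+2\sqrt{A\hat c_1}.$$

Dividing by $\pi(\lambda^{**})\ge K$ proves the bound.

For sharpness, let all mean costs be 1. Then $\pi(\hat\lambda)\ge2N$, while $\pi(\lambda^{**})\to2(s_1+N-1)$ as $\mu\to\infty$. Letting $c_L,p_H\to0$ with $\hat c_1=1$ makes $s_1\to0$. ∎

### B. Approximate Cooperation Profiles for Medium and Small $\delta$

HD IV.7 uses the system $x=F(x)$. HD IV.6 fixes the costlier platforms at $\hat\lambda_k$, as in (10). We do not claim that fixed rates are sustainable, and we again consider the version with lower bounds.

**Proposition IV.3 (Medium and Small $\delta$ Regimes).**

(a) The system $x=F(x)$ has a sustainable solution if and only if some constant profile is sustainable. Its least solution is then the least sustainable constant profile.

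(b) Suppose that some $y>\hat\lambda$ satisfies all the inequalities (3) strictly. Then every cooperation system, including those of HD IV.6 and IV.7, has exactly one solution $x\le y$. For the system $x=\max\{\hat\lambda,F(x)\}$, this solution is sustainable provided that $x_1=F_1(x)$.

(c) For all sufficiently small $\delta$, no constant profile is sustainable.

*Proof.* (a) A sustainable $y$ has $F(y)\le y$, so Lemma II.3 gives a least solution $x\le y$. For each platform, the intervals (4) of its types intersect at $y$. They only expand on passing to $x$, and $F_i(x)/\sqrt{a_i(x)}$ is the left endpoint of their intersection. So $x$ is sustainable. The converse is immediate.

(b) The first claim is Lemma II.3(b). Platform 1 complies by the argument in (a). For $i\ge2$ we have $\hat\lambda_i<b_i(\hat\lambda)\le b_i(x)$, so $x_i\in[F_i(x),b_i(x)]$.

(c) As $\delta\to0$, we have $d\to c$ and $n\to\sqrt c$, uniformly in $a_1\ge1$. So the interval (4) of type $c$, if nonempty, lies in an arbitrarily small neighborhood of $c^{-1/2}$. For small $\delta$, the intervals of $c_H$ and $c_L$ are therefore disjoint at every profile. ∎

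*Second correction.* Since $\hat\delta_N^{th}>0$, part (c) refutes HD IV.7 for every choice of $c_L<c_H$ and $p_H\in(0,1)$. Part (a) gives the exact condition under which its equations yield a working mechanism.

### C. Cooperation with Rate Caps for Any $\delta$

The obstruction in (c) is that two impatient types cannot be held to one rate. It disappears if the mechanism announces a cap for each platform and punishes only rates above the cap.

**Proposition IV.4.** Suppose that individual rates are observed after each round. For every $\delta\in(0,1)$ there are caps $\kappa\ge\hat\lambda$ and mean rates $x(\delta)<\lambda^*$ such that it is an equilibrium of the cap mechanism for type $c$ of platform $i$ to sample at

$$\min\Big\{\kappa_i,\sqrt{a_i(x(\delta))/c}\Big\}.$$

The vector $x(\delta)$ is nonincreasing in $\delta$ and lies below every sustainable constant profile $y\ge\hat\lambda$. If $\delta\ge\hat\delta_1^{th}$, the social cost is at most $\pi(\hat\lambda)$, so the ratio $N/(N-1)$ still holds.

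Appendix C contains the proof, on which no other result depends.

## V. Conclusion

In mean inter-sample times, every cooperation system of [1] is a fixed-point equation for an increasing concave map. Under complete information this settles all three regimes at once, after the fixed rates of the medium regime are turned into lower bounds. Under incomplete information, the best constant profile is within a factor $N/(N-1)$ of the optimum when the informed platform has the smallest mean cost. Constant profiles cannot be enforced on very impatient platforms, but caps can, provided that individual rates are observable.

## Appendix A. Proof of Proposition II.1

*Equilibrium.* Equilibria correspond to solutions of $x_i=\gamma_i\sqrt{a_i(x)}$. With $T=\mu+\sum_jx_j$, these equations say $x_i=h_i(T)$, where $h_i(T)$ is the positive root of $\mu h^2/\gamma_i^2+h=T$. This root increases to infinity with $T$. Therefore

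$$f(T)=\frac{\mu+\sum_ih_i(T)}T=\frac\mu T+\sum_i\frac1{1+\mu h_i(T)/\gamma_i^2}$$

decreases strictly from $\infty$ to $0$. The unique root $T^*$ of $f(T)=1$ gives the unique equilibrium.

If instead $x_i<\gamma_i\sqrt{a_i(x)}$ for all $i$, then $x_i<h_i(T)$. It follows that $f(T)>1$, so $T<T^*$ and $x<\lambda^*$.

*Optimum.* The social cost is a positive combination of monomials in the rates of all types, and it contains both $t$ and $1/t$ for each rate $t$. As in geometric programming, it is thus strictly convex and coercive in the logarithms of the rates. So it has a unique critical point, which is its minimizer. There, the rate $t$ of type $c$ of platform $i$ satisfies

$$\frac{a_i}{t^2}=c+\frac1\mu\sum_{j\ne i}\mathbb E\frac1{\lambda_j^{**}}>c. \tag{12}$$

The mean rates are thus below $\gamma_i\sqrt{a_i}$, and hence below $\lambda^*$. The profile $\hat\lambda$ is the optimum for the known costs $\hat c_i$. So $\hat\lambda_i<b_i(\hat\lambda)\le\gamma_i\sqrt{a_i(\hat\lambda)}$, and $\hat\lambda<\lambda^*$.

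*Price of anarchy.* Let the lowest type of platform 1 tend to zero, with all else fixed. Then $\lambda_1^*\ge\gamma_1\to\infty$, so platform 2's equilibrium cost, which exceeds $2\sqrt{c_2\lambda_1^*/\mu}$, diverges. The social cost of $(1,\dots,1)$ stays bounded. ∎

## Appendix B. Proof of Lemma III.2

Write $x=\hat\lambda$, $T=\mu+\sum_jx_j$ and $R=\sum_j1/x_j$. Put $B_i=b_i/x_i$ and $Y_i=z_i/x_i$. Equation (12) for the costs $\hat c_i$, together with the definition of $z_i$, gives

$$x_i^2=\frac T{\mu\hat c_i+R},\qquad B_i^2-1=\frac{R-1/x_i}{\mu\hat c_i}>0,\qquad Y_i=B_i+\frac{(B_i-1)^2}{2\delta}.$$

Reading from left to right, a platform with larger $\hat c_i$ has smaller $x_i$, $B_i$ and $Y_i$. Since $T=\mu\hat c_ib_i^2+x_i$,

$$
\begin{aligned}
Q_i-T&=\mu\hat c_ix_i^2(Y_i^2-B_i^2)+x_i(Y_i-1)\\
&=x_i(Rx_i-1)\,\frac{B_i-1}{B_i+1}\,\frac{Y_i+B_i}{2\delta}+x_i(Y_i-1).
\end{aligned}
$$

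Every factor in the last line is positive and is smaller for a platform with larger $\hat c_i$. ∎

## Appendix C. Proof of Proposition IV.4

Suppose that $a_i=a$ and that platform $i$ has cap $u$. The best response of type $c$ within the cap is $\min\{u,\sqrt{a/c}\}$. Its cost exceeds the unconstrained minimum by

$$r_c(u,a)=\Big(\max\big\{0,\sqrt{a/u}-\sqrt{cu}\big\}\Big)^2 .$$

Other rates within the cap bring no gain. As in (11), exceeding the cap brings no gain if

$$(1-\delta)\max_c r_c(u,a)\le\delta\Big(2s_i\big(\sqrt{a_i^*}-\sqrt a\big)-\mathbb E\,r_{c_i}(u,a)\Big). \tag{13}$$

For $a\le a_i^*$, condition (13) holds for large $u$. It remains true when $a$ decreases or $\delta$ increases. So the least $u\ge\hat\lambda_i$ satisfying (13), which we call $u_i(a)$, is nondecreasing in $a$ and nonincreasing in $\delta$. Consequently

$$\Phi_i(x)=\mathbb E\min\Big\{u_i(a_i(x)),\sqrt{a_i(x)/c_i}\Big\}$$

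defines a nondecreasing map of $[0,\lambda^*]$ into itself. By Tarski's theorem [8], such a map has a least fixed point $x(\delta)$, which lies below every $y\in[0,\lambda^*]$ with $\Phi(y)\le y$. The caps $\kappa_i=u_i(a_i(x(\delta)))$ give the required equilibrium. Since $\Phi$ is nonincreasing in $\delta$, so is $x(\delta)$.

To see that $x(\delta)<\lambda^*$, take $y=(1-\varepsilon)\lambda^*$. Let $c$ be the lowest type of platform $i$, let $q$ be its probability, and put $u=\sqrt{a_i^*/c}-\varepsilon\lambda_i^*/q$. At $a=a_i(y)$, all the terms $r$ in (13) are $O(\varepsilon^2)$, while $\sqrt{a_i^*}-\sqrt a$ is at least a positive multiple of $\varepsilon$. For small $\varepsilon$, therefore, (13) holds and $u\ge\hat\lambda_i$. This gives $\Phi_i(y)\le\lambda_i^*-\varepsilon\lambda_i^*$, so $x(\delta)\le y$.

Now let $y\ge\hat\lambda$ be a sustainable constant profile. Since $r_c\le g_c$, condition (13) holds with $u=y_i$ and $a=a_i(y)$. Hence $y'=\min\{y,\lambda^*\}$ satisfies $\Phi(y')\le y'$, and $x(\delta)\le y$.

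If $\delta\ge\hat\delta_1^{th}$, Proposition IV.1 lets us take $y=\hat\lambda$. Each platform then faces $a_i(x(\delta))\le a_i(\hat\lambda)$ and is free to choose $\hat\lambda_i$. Its cost is thus at most its cost at $\hat\lambda$. ∎
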